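# On the Sensitivity of Conditional Diffusion Transformers: Width, Depth, Patch Size and a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sensitive to its input a conditional diffusion transformer (DiT) must be in order to approximate a score function. Consider $d_x$-dimensional data cut into $L$ patches, and a DiT of width $m$ with $D\ge2$ softmax attention layers and feed-forward networks of unlimited size. We show that its mean squared Jacobian must exceed that of the true score by the factor $\max\{1,\,d_x^2/(DLm^2)\}$ in the worst case, up to one logarithm. With one attention layer, the factor is $\max\{1,d_x/m\}$. The lower bound holds at constant $L^2$ accuracy for well-conditioned Gaussian data. The matching upper bound holds under a moment condition and mild regularity in the label, once the width exceeds a constant multiple of the patch and label dimensions plus a logarithm. We also show that more sampling steps do not help: every sampler with bounded total Lipschitz constant and bounded noise fails in Wasserstein distance below the same threshold. In contrast, a sampler that does not follow the score generates these Gaussians exactly, with one head of size one and polylogarithmic total Lipschitz constant.

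## 1 Introduction

We study what width, depth and patch size contribute to a conditional DiT. Hu et al. (2024b) approximate conditional scores with one attention layer that has one head of size one, and leave the remaining work to very large feed-forward layers. At this level of generality, every architecture is as expressive as every other. In practice, however, sample quality improves with wider layers and smaller patches, and it tracks the cost of a forward pass more closely than the parameter count (Peebles and Xie, 2023).

The network class of Hu et al. (2024b, Definition 2.4) carries one more parameter, an end-to-end Lipschitz bound $L_{\mathcal T}$. It plays no role in their rates for Hölder data. We ask:

> *When the feed-forward layers are free, how smooth can a DiT of given width, depth and patch size be while it approximates the score?*

Parameter counting does not answer this question, because a single feed-forward layer can store the entire target. We show that the answer is governed by the ratio of $d_x^2$ to the cost of the linear projections in one forward pass. Our lower bound reduces the score error to a linear statistic of the network's Jacobians, which lie near a low-dimensional algebraic cone. Our upper bound quantizes most coordinates of the input and transmits only the few that are still moving.

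**Table 1: Summary of Results.** The patch dimension is $d=d_x/L$. Inflation is the worst-case factor by which the network's sensitivity must exceed that of the score. Lower bounds omit one logarithm.

| Architecture | Compute budget $\mathsf F$ | Inflation | Matching upper bound |
|---|---|---|---|
| One attention layer | $d_xm$ | $\max\{1,\ d_x/m\}$ | Yes |
| $D\ge2$ attention layers | $\asymp DLm^2$ | $\max\{1,\ d\,d_x/(Dm^2)\}$ | Yes |
| $m=d$, as in Hu et al. (2024b) | $DLd^2$ | at least $L/D$ | After widening as in Theorem 3.2 |

**Contributions.**

- **Lower Bound for Score Approximation.** For a Gaussian with random eigenspaces, a DiT cannot substantially improve on the white-noise score unless sensitivity times compute is nearly $d_x^2$ (Theorem 3.1). The bound covers any depth, unmasked softmax attention, exact real arithmetic and arbitrary Lipschitz token-wise maps.
- **Matching Upper Bound.** An in-context DiT with ReLU feed-forward networks attains this trade-off for general data, simultaneously at all labels and noise levels (Theorem 3.2 and Corollary 3.2.1).
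- **Distribution Approximation.** We extend the lower bound to samplers with any number of steps (Theorem 3.3). We also show that following the score is far more expensive than sampling itself (Proposition 3.1).

**Organization.** Section 2 gives the setup. Section 3 states the main results, and Section 4 applies them to latent data. Appendix A discusses related work and limitations. Appendices B–D contain the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $j$-th coordinate of $x$ is $x[j]$. The symbol $\nabla$ is the derivative in $x$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Background and Preliminaries

### 2.1 Conditional Diffusion Model

Given a label $y\in[0,1]^{d_y}$, draw $x_0\sim P_0(\cdot|y)$ in $\mathbb R^{d_x}$. The noisy sample at time $t>0$ is $x=e^{-t/2}x_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-t}$ and $\xi\sim N(0,I)$. Its law is $P_t(\cdot|y)$ and its score is $s^\star(x,y,t)=\nabla\log p_t(x|y)$.

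**Definition 2.1 (Error and Sensitivity).** For fixed $(y,t)$ and $x\sim P_t(\cdot|y)$, let
$$\mathcal E(f)=\frac1{d_x}\mathbb E\|f(x,y,t)-s^\star(x,y,t)\|^2,\qquad \mathsf S(f)=\frac1{d_x}\mathbb E\|\nabla f(x,y,t)\|_F^2 .$$

An $L_{\mathcal T}$-Lipschitz network has $\mathsf S(f)\le L_{\mathcal T}^2$. Hence a lower bound on sensitivity is also a lower bound on $L_{\mathcal T}^2$.

### 2.2 Conditional Diffusion Transformer Networks

We cut $x$ into $L\ge2$ patches of dimension $d$, and append one token for $y$ and one for $t$. A self-attention layer of width $m$ acts on $Z\in\mathbb R^{m\times(L+2)}$ by
$$f^{(\mathrm{SA})}(Z)=Z+\sum_{a=1}^hW_O^a(W_V^aZ)\,\mathrm{Softmax}\big[(W_K^aZ)^\top(W_Q^aZ)\big].$$
Here $W_Q^a,W_K^a,W_V^a\in\mathbb R^{s\times m}$ and $W_O^a\in\mathbb R^{m\times s}$. A network may use any pair $(h,s)$ with $hs\le m$.

**Definition 2.2 (DiT Function Class).** Let $D\ge1$, $m\ge d$ and $B\ge(Lm)^4$. The class $\mathcal T(D,m,B)$ consists of the maps
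$$f(x,y,t)=\phi^D\circ f_D^{(\mathrm{SA})}\circ\phi^{D-1}\circ\cdots\circ f_1^{(\mathrm{SA})}\circ\phi^0(x,y,t)+\kappa x$$
with the following properties.

- Each $\phi^\ell$ acts on every token separately, possibly in a different way at each position.
- The map $\phi^0$ sends each patch, the label and the time to $\mathbb R^m$. The map $\phi^D$ sends each image token to $\mathbb R^d$ and discards the other two.
- Every token-wise map is $B$-Lipschitz and has norm at most $B$ at the origin. The attention matrices, the two embedded conditioning tokens and the scalar $\kappa$ have norm at most $B$.

All these objects may depend on $(y,t)$. We call $f$ *plain* if $\kappa=0$, if $(y,t)$ enter only through their two tokens, and if each $\phi^\ell$ is one ReLU network shared by all positions. In that case $\phi^0$ is applied after a linear embedding and a positional encoding.

Our lower bounds hold for the whole class. It contains stacks of feed-forward layers of any size and, after doubling $m$, layer normalization and its adaptive version. Our upper bound uses plain networks.

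**Definition 2.3 (Compute Budget).** Let
$$\mathsf F=Lm\big(d+(D-1)m\big),\qquad \Lambda=\log(2DLm\log B).$$

For $D\ge2$, the budget $\mathsf F$ is proportional to the number of multiplications in the linear projections of a standard DiT. The weight bound enters our results only through $\log\log B$.

## 3 Sensitivity Limits of Conditional DiTs

### 3.1 Score Approximation: Lower Bound for Gaussian Data

**Definition 3.1 (Random Gaussian Data).** Let $d_x\ge4$ be even. Let $U$ consist of the first $d_x/2$ columns of a Haar-distributed rotation, and put $J=2UU^\top-I$. For $\lambda\in(0,1]$, let $P_0(\cdot|y)=N(0,I+\lambda J)$ for all $y$.

Write $\theta=\lambda e^{-t}$. Then $P_t=N(0,I+\theta J)$. The white-noise score $x\mapsto-x$ ignores all correlations and has error $\theta^2/(1-\theta^2)$.

**Theorem 3.1 (Lower Bound).** With probability at least $1-e^{-\mathsf F}$ over $J$, all $\lambda\in(0,1]$, $t>0$ and $f\in\mathcal T(D,m,B)$ satisfy
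$$\left|\mathcal E(f)-\frac{\theta^2}{1-\theta^2}-\frac1{d_x}\mathbb E\|f(x,y,t)+x\|^2\right|\le C\theta\,\frac{\sqrt{(1+\mathsf S(f))\,\mathsf F\Lambda}}{d_x}.\tag{3.1}$$
In particular, if $\theta\ge1/4$ and $\mathcal E(f)$ is at most half the white-noise error, then
$$\frac{1+\mathsf S(f)}{1+\mathsf S(s^\star)}\ \ge\ c\,\frac{d_x^2}{\mathsf F\Lambda}.\tag{3.2}$$

The network may be chosen with full knowledge of $J$.

*Proof Sketch.*

**Step 1. Linearization.** By Stein's lemma, the expression inside the absolute value equals $-2\theta\,\mathbb E\langle\nabla f,J\rangle/d_x$.

**Step 2. Few Jacobians.** At a given input, a token-wise map contributes only one small matrix per token to $\nabla f$. Hence all Jacobians of all networks in the class lie near one algebraic cone with $\mathcal O(\mathsf F)$ parameters.

**Step 3. Concentration.** A random $J$ is nearly orthogonal to this whole cone. The statistic in Step 1 is linear, so varying the Jacobian with $x$ gains nothing.

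Appendix B gives the full proof. ∎

**Remark 3.1 (What a Smooth Narrow DiT Learns).** Fix $\theta$ and suppose $(1+\mathsf S(f))\mathsf F\Lambda=o(d_x^2)$. By (3.1), every network whose error is no worse than that of $-x$ is within $o(1)$ of $-x$ in mean square per coordinate. Score matching over such networks therefore returns the white-noise score.

**Remark 3.2 (Comparing with Existing Works).** In the class of Hu et al. (2024b), the width equals the patch dimension. For $hs\le d$, (3.2) gives $1+L_{\mathcal T}^2\ge cL/(D\Lambda)$, however many feed-forward layers are used. A dimension-free Lipschitz bound thus needs at least $cL/\Lambda$ attention layers.

### 3.2 Score Approximation: Matching Upper Bound for General Data

Fix $0<t_0\le1/2$ and $T\ge1$.

**Assumption 3.1 (Moments and Label Regularity).** There is $M\ge1$ such that, for all $x$, all labels $y,y'$ and all $t\in[t_0,T]$,
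$$\mathbb E\big[\|x_0\|^6\,\big|\,y\big]\le M,\qquad \|s^\star(x,y,t)-s^\star(x,y',t)\|\le M(1+\|x\|)\|y-y'\|.$$

The data need not have a density. For unconditional data, only the moment condition remains.

**Theorem 3.2 (Upper Bound).** There is an absolute constant $C_0$ with the following property. Suppose Assumption 3.1 holds. Let $\epsilon\in(0,1)$ and $Q=2d_x(1+d_y)MT/(\epsilon t_0)$, and suppose
$$m\ge C_0(d+d_y+\log Q),\qquad \log B\ge C_0\,d_x\log(mQ).\tag{3.3}$$
Then for each $D\ge1$ there is a plain $f\in\mathcal T(D,m,B)$ such that, for all $y$ and all $t\in[t_0,T]$,
$$\mathcal E(f)\le\epsilon^2,\qquad \frac{1+\mathsf S(f)}{1+\mathsf S(s^\star)}\le C\max\Big\{1,\frac{d_x^2}{\mathsf F}\Big\}.$$

*Proof Sketch.*

**Step 1. Staircases.** We pass each coordinate through a fine staircase whose ramps have slope $N$. This barely moves the input and multiplies the sensitivity by about $N$. Because of the diffusion noise, only about one coordinate in $N$ lies on a ramp.

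**Step 2. Sketching.** A vector with at most $k$ coordinates off the grid is determined exactly by $2k+1$ linear measurements. One attention layer of width $m$ can therefore deliver about $Nm$ quantized coordinates to a token.

**Step 3. Division of Work.** We linearize the score around a coarser staircase, which every token knows. Teams of about $m/d$ tokens share the resulting matrix–vector product over $D-1$ rounds. Each team reads about $(m/d)(D-1)Nm$ coordinates, so $N\asymp d_x^2/\mathsf F$ suffices.

Appendix C gives the full proof. ∎

**Corollary 3.2.1 (Sharp Trade-off).** Let $d_x\ge4$ be even, $M\ge15d_x^3$ and $\epsilon\le1/6$, and assume (3.3). Define
$$\mathsf I^\star=\sup_{P_0}\ \inf_f\ \sup_{y,t}\ \frac{1+\mathsf S(f)}{1+\mathsf S(s^\star)} .$$
Here $P_0$ ranges over Assumption 3.1, and $f\in\mathcal T(D,m,B)$ must satisfy $\mathcal E(f)\le\epsilon^2$ for all $y$ and all $t\in[t_0,T]$. Then
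$$c\max\Big\{1,\frac{d_x^2}{\mathsf F\Lambda}\Big\}\ \le\ \mathsf I^\star\ \le\ C\max\Big\{1,\frac{d_x^2}{\mathsf F}\Big\}.$$
For the smallest $B$ allowed by (3.3), we have $\Lambda\le C\log(DLm)$.

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, take $\lambda=1/2$ and a matrix $J$ for which Theorem 3.1 holds. This Gaussian has sixth moment at most $15d_x^3$. At $t=t_0$ we have $1/4\le\theta\le1/2$, so the white-noise error is at least $1/15\ge2\epsilon^2$ and (3.2) applies. The ratio is also at least $1/4$, because $\mathsf S(s^\star)=(1+\theta^2)/(1-\theta^2)^2\le3$. The last claim follows from $\log Q\le m$ and $d_x\le Lm$. ∎

**Remark 3.3 (Patch Size and the Second Layer).** With one attention layer, the inflation $d_x/m$ does not depend on the patch size. With $D\ge2$ layers it is $d\,d_x/(Dm^2)$. The second layer thus gains a factor of order $m/d$, while further depth helps only linearly. From then on, halving the side of a square patch is worth as much as doubling the width.

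### 3.3 Distribution Approximation

A sampler calls the network many times, so its total depth is unbounded. A large score error also need not imply poor samples. We therefore bound the generated distribution directly.

**Definition 3.2 (DiT Sampler).** Let $\xi_0,\dots,\xi_K$ be independent standard Gaussian vectors. A DiT sampler is a recursion
$$X_0=\tau_0\xi_0,\qquad X_i=a_i\big(X_{i-1}+\gamma_if_i(X_{i-1})\big)+\tau_i\xi_i\quad(1\le i\le K),$$
with $\tau_0>0$, $\tau_i\ge0$, $a_i\ne0$, $\gamma_i\in[0,1)$ and $\mathbb E\|X_i\|^2\le B$ for all $i\ge0$. Each $f_i$ is a $1$-Lipschitz network in $\mathcal T(D,m,B)$, taken at a fixed label and time. Its *total Lipschitz constant* and *noise level* are
$$\Gamma=\sum_{i=1}^K\gamma_i,\qquad V=\sum_{i=0}^K\tau_i^2\prod_{j>i}a_j^2 .$$

For example, consider the Euler scheme for the reverse SDE with score estimate $\hat s$ and small step $\mu$. It has this form with $a_i=1-\mu/2$ and $f_i$ proportional to $\hat s(\cdot,y,t_i)+\mathrm{id}$. Then $V\le3$ and $\Gamma\le2\mu\sum_i\mathrm{Lip}(\hat s(\cdot,y,t_i)+\mathrm{id})$. For the true score with $\lambda=1/2$, these Lipschitz constants are at most $e^{-t_i}$. So $\Gamma=\mathcal O(1)$ for every time horizon.

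**Theorem 3.3 (Lower Bound for Samplers).** With probability at least $1-e^{-\mathsf F}$ over $J$, every $\lambda\in(0,1]$ and every DiT sampler, with any number of steps, satisfy
$$\frac{W_2\big(\mathrm{Law}(X_K),\,N(0,I+\lambda J)\big)}{\sqrt{d_x}}\ \ge\ \frac\lambda3-C\,V\,\Gamma e^{2\Gamma}\,\frac{\sqrt{\mathsf F\Lambda}}{d_x}.$$

*Proof.* See Appendix D.1. ∎

For bounded $V$ and $\Gamma$, accurate sampling thus requires $\mathsf F\gtrsim d_x^2/\Lambda$. This threshold is tight up to $\Lambda$ (Remark C.1). The next result shows that $e^{2\Gamma}$ cannot be replaced by a polynomial in $\Gamma$.

**Proposition 3.1 (Sampling without the Score).** Let $d_x\ge4$, and let $\Sigma$ be a covariance matrix with spectrum in $[1/2,3/2]$. Some DiT sampler with $D=h=s=1$, $m=\max\{d,2\}$, $V=1$ and $\Gamma\le C\log^2d_x$ outputs exactly $N(0,\Sigma)$.

*Proof.* See Appendix D.2. ∎

**Remark 3.4 (The Cost of Following the Score).** Consider this narrow architecture with $L\gg\Lambda$ and $\lambda=1/2$. By Theorem 3.1, an Euler scheme whose score is accurate at all its steps in $[1/4,1/2]$ has $\Gamma\gtrsim\sqrt{L/\Lambda}$. Among all samplers with bounded $V$, the smallest $\Gamma$ that gives accurate samples lies between $c\log(L/\Lambda)$ and $C\log^2d_x$.

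## 4 Latent Conditional DiTs

Hu et al. (2024b, Assumption 4.1) also study data $x_0=Uh$ on a linear subspace. Their latent DiT has the form $\sigma_t^{-2}\big(W_U\,g(W_U^\top x,y,t)-x\big)$, with a linear encoder $W_U^\top$ in front of the transformer $g$. Our lower bound shows that narrow attention cannot replace this encoder without a large loss of smoothness.

**Corollary 4.1 (Necessity of the Encoder).** Let $x_0=Uh$ with $U$ as in Definition 3.1 and $h\sim N(0,2I_{d_x/2})$. With probability at least $1-e^{-\mathsf F}$, the following hold for all $t\in(0,1]$.

- The latent form represents the score exactly, with no attention and with sensitivity at most $C/t^2$.
- Every $f\in\mathcal T(D,m,B)$ with at most half the white-noise error has $1+\mathsf S(f)\ge c\,d_x^2/(t^2\mathsf F\Lambda)$.

*Proof.* This is the case $\lambda=1$, so $\theta=e^{-t}\ge1/4$ and $\mathsf S(s^\star)\asymp t^{-2}$. For the first claim, take $W_U=U$ and $g(h,y,t)=2h/(1+e^{t})$. The second claim is (3.2). ∎

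## 5 Discussion and Conclusion

Universal approximation makes width, depth and patch size look irrelevant to DiTs. Our results identify what they control. A DiT with compute budget $\mathsf F\ll d_x^2$ can still approximate the score, but in the worst case it must be about $d_x^2/\mathsf F$ times as sensitive as the score. Larger feed-forward layers do not reduce this cost, and more sampling steps do not remove the threshold.

The budget $\mathsf F$ is essentially the projection part of the forward-pass cost that Peebles and Xie (2023) found to predict sample quality. Our theorems are a worst-case counterpart of that observation. Structured covariances can be much cheaper than random ones, so we make no claim about natural images.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Approximation Theories of DiTs.** Yun et al. (2020) and Kajitsuka and Sato (2024) prove universality by quantizing tokens and encoding the context in very few real numbers. Hu et al. (2024a,b) apply this method to scores, and our upper bound also starts from it. The difference is that we transmit the coordinates on the ramps of the quantizer exactly, because they carry the whole Jacobian. Fu et al. (2024) construct DiTs for Gaussian processes with structured covariance. Fu et al. (2026) prove optimal rates for in-context generation. These works give sufficient architectures, whereas we also show what is necessary.

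**Lower Bounds for Transformers.** Sanford et al. (2023), Peng et al. (2024) and Kozachinskiy (2024) treat one attention layer. Yu et al. (2025) are closest in spirit. They show that too few heads force a steep and large feed-forward block under uniform approximation, again for one layer, and they conjecture a multi-layer version. Chen et al. (2024) treat multi-layer causal models at finite precision. Yehudai et al. (2024) derive a Lipschitz lower bound from the crowding of a vocabulary in a small embedding space. For DiTs, Zheng et al. (2025) and Kang et al. (2026) relate the necessary width to the patch dimension. Theorem 3.1 covers unmasked attention at any depth and constant average error, and it remains effective far above the patch dimension.

**Origins of the Techniques.** Counting the derivatives of superpositions goes back to Vitushkin (1954). Using dimension counts to show that generic matrices are hard goes back to Valiant (1977). The Gaussian width of a set of gradients appears in Eldan (2018). Our trade-off has a similar shape to the law of robustness of Bubeck and Sellke (2021), whose resource is the parameter count. The injectivity of generic projections on unions of subspaces is standard (Lu and Do, 2008). Our division of work is the classical two-dimensional layout for parallel matrix–vector products (Hendrickson et al., 1995). Factorizations into block shears are familiar from coupling flows (Koehler et al., 2021).

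### A.2 Limitations

- The upper bound controls mean squared sensitivity. For the worst-case constant $L_{\mathcal T}$ below the threshold, we prove only the lower bound.
- The feed-forward networks in Theorem 3.2 are extremely large. We do not study training or sample complexity.
- We do not know whether the factor $\Lambda$ is necessary, or which end of the range in Remark 3.4 is correct.

## B Proof of Theorem 3.1

In Appendices B–D we write $n=d_x$. We use two standard results.

**(F1) Sign patterns** (Warren, 1968; Matoušek, 2002, Theorem 6.2.1). A list of $r$ real polynomials of degree at most $\Delta\ge1$ in $q$ variables takes at most $(Cr\Delta)^q$ sign vectors in $\{-,0,+\}^r$.

**(F2) Concentration** (Meckes, 2019, Theorem 5.17). Let $n\ge3$, and let $\varphi:SO(n)\to\mathbb R$ be $1$-Lipschitz in Frobenius norm. Under Haar measure, $\Pr(|\varphi-\mathbb E\varphi|\ge v)\le2e^{-cnv^2}$.

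### B.1 Auxiliary Lemmas

**Lemma B.1 (Jacobians Lie near an Algebraic Cone).** There is a polynomial map $H:\mathbb R^q\to\mathbb R^{n\times n}$ with $q\le C\mathsf F$ and degree at most $e^{C\Lambda}$, depending only on $(d,L,D,m,B)$, with the following property. For every $f\in\mathcal T(D,m,B)$, every $(y,t)$ and almost every $x$ with $\|x\|\le B$, the matrix $\nabla f(x,y,t)$ is within Frobenius distance $1/B$ of the cone
$$\mathcal K=\{aH(\vartheta):a\in\mathbb R,\ \vartheta\in\mathbb R^q\}.$$

*Proof.* If $m>n$, then $\mathsf F\ge n^2$ and we take $H$ to be the identity on $\mathbb R^{n\times n}$. So assume $m\le n$, which gives $Dm^2\le\mathsf F$. First fix $(h,s)$.

**Step 1: Chain Rule.** By Rademacher's theorem, all tokens in all layers are differentiable functions of $x$ at almost every $x$. Suppose $u$ and $\phi\circ u$ are differentiable at $x$ and $\phi$ is $B$-Lipschitz. Then $\|\nabla(\phi\circ u)v\|\le B\|\nabla u\,v\|$ for all $v$. Hence $\nabla(\phi\circ u)=G\,\nabla u$ for some matrix $G$ with $\|G\|\le B$. Applying this token by token gives
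$$\nabla f=G^D\mathcal A^DG^{D-1}\cdots\mathcal A^1G^0+\kappa I.\tag{B.1}$$
Here $\mathcal A^\ell$ is the Jacobian of attention layer $\ell$, and each $G^\ell$ is block diagonal over the tokens. The matrices $G^0$ and $G^D$ have $Lmd$ free entries each. The others have $(L+2)m^2$ each.

**Step 2: Attention.** One head sends token $i$ the vector $o_i=\sum_je^{-u_{ij}}W_VZ_j$. Here
$$u_{ij}=b_i-(W_KZ_j)^\top W_QZ_i\ge0,$$
and $b_i$ is the logarithm of the softmax normalizer. The derivative in a direction $\dot Z$ is
$$\dot o_i=\sum_je^{-u_{ij}}\Big[W_V\dot Z_j+(W_VZ_j-o_i)\big((W_K\dot Z_j)^\top W_QZ_i+(W_KZ_j)^\top W_Q\dot Z_i\big)\Big].$$
Let $\vartheta$ list $\kappa$, the blocks of all $G^\ell$, and the attention matrices and quantities $Z_i,o_i,b_i$ of every layer and head. We regard these as independent variables. Their number is at most $C\mathsf F$. Each $u_{ij}$ is a polynomial of degree four in $\vartheta$. Each $\mathcal A^\ell$ is affine in the numbers $e^{-u_{ij}}$ of its layer, with coefficients that are polynomials of bounded degree in $\vartheta$.

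**Step 3: Removing the Exponentials.** Let $p_N(u)=\sum_{r\le N}u^r/r!$. Cody, Meinardus and Varga (1969) show that
$$0\le1/p_N(u)-e^{-u}\le2^{-N}\qquad(u\ge0).$$
Indeed, for $j>N$ the coefficient of $u^j/j!$ in $e^up_N(u)$ is $\sum_{r\le N}\binom jr\ge2^N$. Thus $e^u-p_N(u)\le2^{-N}e^up_N(u)$.

Attention takes convex combinations. So for $\|x\|\le B$, all tokens and head outputs have norm at most $B^{CD}$, and the same bound holds for each factor in (B.1). Replace every $e^{-u_{ij}}$ by $1/p_N(u_{ij})$. Each factor changes by at most $2^{-N}B^{CD}$, so the product changes by at most $2^{-N}B^{CD^2}$ in Frobenius norm. This is at most $1/B$ for some $N\le CD^2\log B$.

There are at most $Dm(L+2)^2$ denominators. Each has degree at most $4N$ and is positive at the true value of $\vartheta$. Multiplying the modified expression (B.1) by their product gives a polynomial map $H_{h,s}$ of degree at most $e^{C\Lambda}$.

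Finally, put $H=\sum_{h,s}\eta_{h,s}H_{h,s}$, where the $\eta_{h,s}$ are at most $m^2$ new variables and the maps $H_{h,s}$ share one list of variables. ∎

**Lemma B.2 (Near Orthogonality).** Let $H:\mathbb R^q\to\mathbb R^{n\times n}$ be a polynomial map of degree at most $\Delta\ge1$, and let $u\ge0$. With probability at least $1-e^{-u}$,
$$|\langle H(\vartheta),J\rangle|\le C\sqrt{\frac{q\log(n\Delta)+u}{n}}\ \|H(\vartheta)\|_F\qquad\text{for all }\vartheta.$$

*Proof.* Consider the polynomials $H_{ij}$ and $H_{ij}^2-(r/n^2)^2\|H\|_F^2$ for $i,j\le n$ and $1\le r\le n^2$. Where $H\neq0$, their signs determine every entry of $H/\|H\|_F$ to within $n^{-2}$. By (F1), these unit matrices have a $(1/n)$-net in Frobenius norm of size at most $(Cn^4\Delta)^q$.

Fix a unit matrix $G$. The function $\langle G,J\rangle$ is $4$-Lipschitz in the underlying rotation. It has mean zero because $\mathbb EUU^\top=I/2$. Apply (F2) and a union bound over the net. Passing from the net to the whole set costs at most $\|J\|_F/n=n^{-1/2}$. ∎

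### B.2 Main Proof of Theorem 3.1

Write $\Sigma=I+\theta J$. Since $J^2=I$ and $\operatorname{tr}J=0$,
$$\Sigma^{-1}=\frac{I-\theta J}{1-\theta^2},\qquad \mathbb E\|s^\star+x\|^2=\frac{n\theta^2}{1-\theta^2},\qquad \mathsf S(s^\star)=\frac{1+\theta^2}{(1-\theta^2)^2}.$$
The map $g=f+\mathrm{id}$ is locally Lipschitz, and both $g$ and $\nabla g$ grow at most polynomially. Stein's lemma gives $\mathbb E[g(x)x^\top]=\mathbb E[\nabla g]\,\Sigma$. Since $s^\star+x=(I-\Sigma^{-1})x$,
$$\mathbb E\big[g^\top(s^\star+x)\big]=\langle\mathbb E\nabla g,\Sigma-I\rangle=\theta\,\mathbb E\langle\nabla f,J\rangle.$$
Expanding the square yields
$$n\,\mathcal E(f)=\frac{n\theta^2}{1-\theta^2}+\mathbb E\|f+x\|^2-2\theta\,\mathbb E\langle\nabla f,J\rangle.\tag{B.2}$$

Apply Lemma B.2 with $u=\mathsf F$ to the map from Lemma B.1, and put $\omega=C\sqrt{\mathsf F\Lambda/n}$. The resulting event does not depend on $\lambda$, $t$ or $f$. On this event,
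$$|\langle\nabla f,J\rangle|\le\omega\|\nabla f\|_F+(\omega+\sqrt n)/B\qquad\text{for almost every }\|x\|\le B.$$
For $\|x\|>B$ we use $|\langle\nabla f,J\rangle|\le\sqrt n\|\nabla f\|_F$. This region has probability at most $n/B^2$. By Cauchy–Schwarz and $B\ge n^4$,
$$\mathbb E|\langle\nabla f,J\rangle|\le\omega\sqrt{n\mathsf S(f)}+\frac{\omega+\sqrt n+n^{3/2}\sqrt{\mathsf S(f)}}B\le C\sqrt{(1+\mathsf S(f))\mathsf F\Lambda}.$$
Together with (B.2), this proves (3.1).

If $\mathcal E(f)$ is at most half the white-noise error, then (3.1) gives
$$1+\mathsf S(f)\ge\frac{c\,\theta^2}{(1-\theta^2)^2}\cdot\frac{n^2}{\mathsf F\Lambda}.$$
Since $1+\mathsf S(s^\star)\le3/(1-\theta^2)^2$ and $\theta\ge1/4$, we obtain (3.2). ∎

## C Proof of Theorem 3.2

"Piecewise linear" means continuous with finitely many affine pieces. Every such map on a Euclidean space is computed exactly by a ReLU network (Arora et al., 2018, Theorem 2.1).

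### C.1 Auxiliary Lemmas

**Lemma C.1 (Polynomial Regularity).** Under Assumption 3.1, for all $y$ and $t\in[t_0,T]$,
$$\|\nabla^js^\star\|_F\le Q^C(1+\|x\|)^{j+1}\quad(j=0,1,2),\qquad \|\partial_ts^\star\|\le Q^C(1+\|x\|)^3 .$$

*Proof.* Fix $x$. Put $\varrho=\|x-e^{-t/2}x_0\|/\sigma_t$ and $r=(\|x\|+2M)/\sigma_t\ge2$. Markov's inequality gives $\Pr_{x_0}(\varrho\le r)\ge1/2$. For $j\le3$, the function $\varrho^je^{-\varrho^2/2}$ decreases on $[r,\infty)$. Splitting at $\varrho=r$ gives
$$\mathbb E\big[\|\xi\|^j\,\big|\,x\big]=\frac{\mathbb E_{x_0}[\varrho^je^{-\varrho^2/2}]}{\mathbb E_{x_0}[e^{-\varrho^2/2}]}\le3r^j .$$
We have $s^\star=-\mathbb E[\xi|x]/\sigma_t$ and $\nabla s^\star=(\mathrm{Cov}(\xi|x)-I)/\sigma_t^2$. Also, $\nabla^2s^\star$ is $-\sigma_t^{-3}$ times the third conditional cumulant of $\xi$. Since $\sigma_t^2\ge t_0/2$, the first bounds follow. The last follows from the Fokker–Planck equation in the form
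$$\partial_ts^\star=\tfrac12\nabla\big(\operatorname{div}s^\star+\|s^\star\|^2+x^\top s^\star\big).\qquad∎$$

**Lemma C.2 (Equidistribution).** Let $A\subset\mathbb R$ be $\rho$-periodic and occupy a fraction $a$ of each period. Let $\varphi\ge0$ be bounded and Lipschitz on $\mathbb R^n$. For every coordinate $j$,
$$\mathbb E\big[\varphi(x)\mathbf 1\{x[j]\in A\}\,\big|\,x_0\big]\le a\Big(\mathbb E[\varphi(x)|x_0]+\rho\,\mathrm{Lip}(\varphi)+\rho\|\varphi\|_\infty/\sigma_t\Big).$$

*Proof.* Condition also on the other coordinates. Let $F$ be the product of $\varphi$ and the Gaussian density of $x[j]$, as a function of $x[j]$. For every $u$,
$$\rho\sum_{i\in\mathbb Z}F(u+i\rho)\le\int F+\rho\int|F'|,\qquad \int|F'|\le\mathrm{Lip}(\varphi)+\|\varphi\|_\infty/\sigma_t .$$
Integrate over $u\in A\cap[0,\rho)$. ∎

**Lemma C.3 (Exact Sketch).** Let $R$, $1/\rho$ and $k$ be positive integers. Let $\mathcal S$ be the set of $w\in[-R,R]^p$ with at most $k$ coordinates outside $\rho\mathbb Z$. There are a matrix $\Pi\in\mathbb R^{(2k+1)\times p}$ with $\|\Pi\|\le1$ and a piecewise linear map $\mathrm{Dec}:\mathbb R^{2k+1}\to[-R,R]^p$ such that
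$$\mathrm{Dec}(\Pi w)=w\quad\text{for all }w\in\mathcal S,\qquad \mathrm{Lip}(\mathrm{Dec})\le(CR/\rho)^p .$$

*Proof.* If $p\le2k+1$, let $\Pi$ be the inclusion, and let $\mathrm{Dec}$ project and clip. Otherwise put $q=2k+1$.

The difference of two points of $\mathcal S$ lies in the span of $2k$ coordinate vectors and one integer vector with entries bounded by $2R/\rho$. Hence all differences lie in a union of at most $(10R/\rho)^p$ subspaces of dimension $q$.

Let $\Pi$ have independent standard Gaussian entries. Its restriction to each subspace is a square Gaussian matrix. The least singular value of this matrix is at least $q^{-1/2}$ times the smallest distance from a column to the span of the others. It is therefore below $\tau$ with probability at most $q^{3/2}\tau$. Also, $\|\Pi\|\le2p$ with probability at least $3/4$. A union bound and rescaling give a matrix with $\|\Pi\|\le1$ and
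$$\|w-w'\|\le A\|\Pi(w-w')\|\quad\text{on }\mathcal S,\qquad A\le(CR/\rho)^p.$$
Define
$$\mathrm{Dec}(u)[j]=\min\Big\{R,\ \min_{w\in\mathcal S}\big(w[j]+A\|u-\Pi w\|_1\big)\Big\}.$$
The previous inequality shows that $\mathrm{Dec}(\Pi w)=w$ on $\mathcal S$. The Lipschitz constant is at most $pA$. The set $\mathcal S$ is a finite union of boxes, and the minimum over each box is the value of a linear program with parameter $u$. Hence $\mathrm{Dec}$ is piecewise linear. ∎

### C.2 Main Proof of Theorem 3.2

We choose a range $R$, a smoothing scale $\delta$, a grid size $\rho$ and the constant $C_0$, in this order. An exponent in $Q^C$ may depend on earlier choices but never on later ones. All estimates are uniform in $(y,t)$, which we often omit.

Let $k=\lfloor m/C_1\rfloor$, where the absolute constant $C_1$ leaves room for the registers and heads in Step 5. For large $C_0$, condition (3.3) makes $k$ exceed $d+d_y+3$ and any required multiple of $\log Q$.

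**Step 1: Clipping and Smoothing.** Let $\bar x$ be the coordinate-wise clipping of $x$ to $[-R,R]^n$. The sixth moment bound gives
$$\mathbb E\big[(1+\|x\|)^4\mathbf 1\{\|x\|>R\}\big]\le Q^C/R^2.$$
By Lemma C.1, there is an integer $R\le Q^C$ with
$$\mathbb E\|s^\star(x)-s^\star(\bar x)\|^2\le\frac{\epsilon^2}{100},\qquad \mathbb E\|(\nabla s^\star)(\bar x)\|_F^2\le n\mathsf S(s^\star)+1.\tag{C.1}$$

Extend $s^\star$ to all $(y,t)$ by projecting onto $[0,1]^{d_y}\times[t_0,T]$. Let $g$ be its mollification in all variables at scale $\delta$. On $[-R-1,R+1]^n$, Lemma C.1 and Assumption 3.1 give $\|g-s^\star\|\le Q^C\delta$ and $\|\nabla^2(g-s^\star)\|_F\le Q^C$. Difference quotients with step $\sqrt\delta$ then give $\|\nabla(g-s^\star)\|_F\le Q^C\sqrt\delta$ on $[-R,R]^n$. So for some $\delta=Q^{-C}$,
$$\|g-s^\star\|\le\epsilon/10,\qquad\|\nabla g-\nabla s^\star\|_F\le1/2\qquad\text{on }[-R,R]^n.\tag{C.2}$$
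On this set, $g$ and its partial derivatives of order at most two in $(x,y,t)$ are bounded by $Q^C$.

**Step 2: Teams and Groups.** If $D=1$, put $G=D'=1$. If $D\ge2$, put $G=\min\{L,\lfloor k/d\rfloor\}$ and $D'=D-1$. We partition the image tokens in two ways.

- *Teams* have at least $G$ and fewer than $2G$ tokens. In each team, $G$ tokens are *workers*, numbered $1,\dots,G$. A team owns at most $2k$ output coordinates.
- *Groups* are indexed by $b=(\ell,r)$ with $\ell\le D'$ and $r\le G$. Each has at most $\lceil L/(GD')\rceil$ tokens, and some may be empty. Let $I_b$ be the set of input coordinates in group $b$.

Also let $I_0$ be the set of all coordinates. For $b=0$ and for each group, put $N_b=4+72|I_b|/k$. Let $N_*$ be the largest $N_b$ over the groups. Since $d\le k$,
$$N_*\le76+\frac{72n}{GD'k}\le C\max\Big\{1,\frac{n^2}{\mathsf F}\Big\}.\tag{C.3}$$
The last inequality has three cases. If $D=1$, then $\mathsf F=nm$. If $G=L$, then $n/(GD'k)\le1$. Otherwise $G\ge k/(2d)$ and $\mathsf F\le2LD'm^2$.

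**Step 3: Staircases.** Let $1/\rho$ be an integer, with $\rho\le\sigma_{t_0}$. For $N\ge4$, the *ramps* are the intervals $[i\rho,\,i\rho+\rho/N]$ with $i\in\mathbb Z$ and $-R\le i\rho<R$. Let $\psi_N$ be the continuous function that rises linearly from $i\rho$ to $(i+1)\rho$ on each ramp and is locally constant elsewhere. It differs from clipping by at most $\rho$. Let
$$\omega_N(u)=\big(1-(N/\rho)\,\mathrm{dist}(u,\text{ramps})\big)_+ .$$
Applying $\psi_N$ coordinate-wise, define
$$z=\psi_{N_0}(x),\qquad w_b=\psi_{N_b}(x_{I_b}),\qquad \nu_b=\sum_{j\in I_b}\omega_{N_b}(x[j]).$$
Let $w\in\mathbb R^n$ be the concatenation of the $w_b$ over all groups. At most $\nu_0$ coordinates of $z$, and at most $\nu_b$ coordinates of $w_b$, lie outside $\rho\mathbb Z$.

Given $x_0$, the coordinates of $x$ are independent. By Lemma C.2 with $\varphi=1$, each term of $\nu_b$ is nonzero with probability at most $6/N_b$. The expected number of nonzero terms is thus at most $k/12$, and Chernoff's bound gives $\Pr(\nu_b\ge k/2)\le2^{-k/2}$.

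Let $\mathcal G$ be the open set on which all $\nu_b$, including $\nu_0$, are below $k/2$. At most $L$ groups are nonempty, so
$$\Pr(\mathcal G^c)\le(L+1)2^{-k/2}.\tag{C.4}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,k/2]$ and zero on $[k,\infty)$, with $|\chi'|\le C$. Let $\nabla_{I_b}g$ denote the columns of $\nabla g$ in $I_b$. Our target function is the following sum over groups:
$$f^\circ=\sum_b\Psi_b,\qquad \Psi_b=\chi(\nu_0)\Big[\frac{g(z)}{GD'}+\chi(\nu_b)\,\nabla_{I_b}g(z)\,(w_b-z_{I_b})\Big].\tag{C.5}$$

**Step 4: Error and Sensitivity of $f^\circ$.** On $\mathcal G$ we have $f^\circ=g(z)+\nabla g(z)(w-z)$. When we differentiate, the two terms $\nabla g(z)\nabla z$ cancel:
$$\nabla f^\circ=\nabla g(z)\,\nabla w+\big(\nabla^2g(z)[w-z]\big)\nabla z.\tag{C.6}$$
Thus the steep staircase $z$ affects the sensitivity only through the second term.

We have $\|z-\bar x\|\le\rho\sqrt n$, $\|w-\bar x\|\le\rho\sqrt n$ and $\|\nabla z\|\le76n$. Put $\varphi_j(x)=2\|(\partial_js^\star)(\bar x)\|^2+2$. Its supremum and Lipschitz constant are at most $Q^C$. We can therefore choose $\rho\ge Q^{-C}$ so small that:

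- $\|f^\circ-g(\bar x)\|\le\epsilon/10$ on $\mathcal G$;
- the second term of (C.6) has Frobenius norm at most one;
- $\|\nabla g(z)-(\nabla s^\star)(\bar x)\|_F\le1$, and hence $\|\partial_jg(z)\|^2\le\varphi_j(x)$;
- $\rho\,\mathrm{Lip}(\varphi_j)+\rho\|\varphi_j\|_\infty/\sigma_t\le1$.

The matrix $\nabla w$ is diagonal. For $j\in I_b$, its $j$-th entry is $N_b$ when $x[j]$ is on a ramp, and zero otherwise. The ramps lie in a periodic set of density $1/N_b$. Lemma C.2 and (C.1) give
$$\mathbb E\|\nabla g(z)\nabla w\|_F^2\le N_*\sum_j(\mathbb E\varphi_j+1)\le5N_*n\big(1+\mathsf S(s^\star)\big).$$

Outside $\mathcal G$, the quantities $\|f^\circ\|$, $\|g(\bar x)\|$ and $\|\nabla f^\circ\|_F$ are at most $Q^C$. By (C.4), for large $C_0$ this region contributes at most $\epsilon^2/100$ to each of $\mathbb E\|f^\circ-g(\bar x)\|^2$ and $\mathbb E\|\nabla f^\circ\|_F^2$. With (C.1) and (C.2), we conclude that
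$$\big(\mathbb E\|f^\circ-s^\star\|^2\big)^{1/2}\le\epsilon/2,\qquad \mathsf S(f^\circ)\le CN_*\big(1+\mathsf S(s^\star)\big).\tag{C.7}$$

**Step 5: Realization by a Plain DiT.** Each token has a fixed number of registers, each of size at most $4k$. They hold its position, its own input, its queries, keys and values, the incoming messages, and an accumulator. Incoming registers are reset to zero before attention writes to them. Each layer uses at most three heads of size $4k$.

*Global message.* Take $\Pi_b$ and $\mathrm{Dec}_b$ from Lemma C.3 for each nonempty $I_b$. The vector $(\Pi_0z,\nu_0,y,t)$ is a sum over all tokens of piecewise linear functions of their own inputs. One uniform head in the first layer delivers it to every token, which keeps a copy.

*Group messages.* Likewise, $\mu_b=(\Pi_bw_b,\nu_b)$ is a sum of token-wise piecewise linear terms $v_i$ over the $L_b$ tokens in group $b$. In layer $\ell\le D'$, a token in group $(\ell,r)$ writes the value $v_i$ and uses the $r$-th coordinate vector of $\mathbb R^G$ as its key. Tokens that are in no group of round $\ell$ use zero for both. Worker $r$ of each team uses the $r$-th coordinate vector as its query. With $b=(\ell,r)$, it receives
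$$\frac{\sum_iv_i+(e-1)\mu_b}{L+2+(e-1)L_b}.$$
A uniform head supplies $\sum_iv_i$. The worker therefore recovers $\mu_b$ exactly by a linear map.

*Local computation.* The worker applies $\mathrm{Dec}_0$ and $\mathrm{Dec}_b$, evaluates its team's coordinates of $\Psi_b$, and adds them to its accumulator. If $z$ is decoded incorrectly, then $\nu_0>k$ and $\chi(\nu_0)=0$. If $w_b$ is decoded incorrectly, then $\chi(\nu_b)=0$. Hence the result is the correct value of $\Psi_b$ for every $x$.

Formula (C.5) makes $\Psi_b$ a smooth function of $(z,w_b,\nu_0,\nu_b,y,t)$ on a compact box, with gradient at most $Q^C$. Replace it by its piecewise linear interpolant on the standard triangulation of a fine grid, extended outside the box by clipping. As the mesh shrinks, the difference tends to zero in supremum norm and in Lipschitz constant.

The decoded arguments are globally Lipschitz in $x$, and accumulators never enter the global or group messages. So this replacement changes the accumulators and their Jacobians by arbitrarily small amounts, uniformly in $x$.

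*Collection.* If $D=1$, each token is its own team and outputs its accumulator.

If $D\ge2$, give the teams equally spaced unit vectors $\zeta\in\mathbb R^2$. In layer $D$, each image token uses its team's $\zeta$ as key, $\beta\zeta$ as query, and its accumulator as value. Tokens that are not workers have zero accumulators, and the conditioning tokens use the zero key.

These attention weights do not depend on $x$. They are within $CLe^{-c\beta/L^2}$, in $\ell_1$, of the uniform weights on the team. The accumulators and their Jacobians are bounded by $Q^C$, so some $\beta\le Q^C$ makes the resulting error negligible. Each token multiplies by its team size and outputs its own $d$ coordinates. In both cases, the output $f$ satisfies
$$\|f-f^\circ\|\le\epsilon/2,\qquad\|\nabla f-\nabla f^\circ\|_F\le1\qquad\text{almost everywhere.}\tag{C.8}$$

*Sharing and size.* Clip each patch to $[-R-1,R+1]^d$ at the start, which changes neither $\psi_N$ nor $\omega_N$. All registers are then bounded. We may thus clip the position-dependent maps $\phi_i$ so that their coordinates are bounded by some $B'\le(mQ)^C$, without changing the network's output.

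Let $\pi$ denote the position register. The coordinate-wise maximum
$$\max_i\big\{\phi_i(u)-2B'|\pi-i|\big\}$$
is a single piecewise linear map that equals $\phi_i$ when $\pi=i$. It is therefore a ReLU network shared by all positions. The decoders have Lipschitz constants at most $Q^{Cn}$, and every other constant is at most $(mQ)^C$. So $f$ is a plain member of $\mathcal T(D,m,B)$ under (3.3).

The theorem follows from (C.3), (C.7) and (C.8). ∎

**Remark C.1 (Linear Maps above the Threshold).** If $m\ge C_0d$ and $\mathsf F\ge Cn^2$, every group has at most $2k$ coordinates. It can then send $x_{I_b}$ uncompressed. With position-dependent linear maps, the same routing computes any linear map to arbitrary accuracy in spectral norm, for large enough $B$. The Euler scheme for Gaussian data with $\lambda=1/2$ is then realized with bounded $V$ and $\Gamma$.

## D Proofs for Distribution Approximation

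### D.1 Proof of Theorem 3.3

**Step 1: Products of Jacobians.** For $r\ge1$ and $0\le r'\le r$, consider the polynomial map
$$H(\vartheta_1)\cdots H(\vartheta_{r'})\big(H(\vartheta_{r'+1})\cdots H(\vartheta_r)\big)^\top,$$
with $H$ from Lemma B.1. It has at most $Cr\mathsf F$ variables and degree at most $re^{C\Lambda}$. Apply Lemma B.2 to each such map with $u=\mathsf F+2r$. Since $\sum_{r\ge1}(r+1)e^{-2r}<1$, all the conclusions hold together with probability at least $1-e^{-\mathsf F}$.

On this event, let $\mathcal P$ be a product of this shape whose $r$ factors lie in $\mathcal K$ and have spectral norm at most one. Then $\|\mathcal P\|_F\le\sqrt n$, so
$$|\langle\mathcal P,J\rangle|\le Cr\sqrt{\mathsf F\Lambda}.\tag{D.1}$$

Now let the factors be Jacobians of $1$-Lipschitz networks at points covered by Lemma B.1. Divide their approximants in $\mathcal K$ by $1+1/B$. The new approximants have spectral norm at most one and spectral error at most $2/B$. Replacing all $r$ factors changes $\langle\mathcal P,J\rangle$ by at most $2rn/B$. So (D.1) holds for these products too.

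**Step 2: Covariance of the Output.** Each map $x\mapsto a_i(x+\gamma_if_i(x))$ is bi-Lipschitz. Hence every $X_i$ has a density, and the chain rule applies almost surely. Write $X_K=F(\xi)$, where $\xi=(\xi_0,\dots,\xi_K)$. Then
$$\frac{\partial F}{\partial\xi_i}=\tau_i\Big(\prod_{j>i}a_j\Big)\Phi_i,\qquad \Phi_i=(I+\gamma_KG_K)\cdots(I+\gamma_{i+1}G_{i+1}),\qquad G_j=\nabla f_j(X_{j-1}).$$

We use the Gaussian covariance identity (Houdré et al., 1998). Let $\xi'$ be an independent copy of $\xi$, and put $\xi^u=u\xi+\sqrt{1-u^2}\,\xi'$. For Lipschitz $F$,
$$\mathrm{Cov}(F(\xi))=\int_0^1\mathbb E\big[\nabla_\xi F(\xi)\,\nabla_\xi F(\xi^u)^\top\big]\,du.$$
It follows that
$$|\langle\mathrm{Cov}(X_K),J\rangle|\le V\sup_{i,u}\big|\mathbb E\langle\Phi_i(\xi)\Phi_i(\xi^u)^\top,J\rangle\big|.$$

Expand the two products. The identity term contributes $\operatorname{tr}J=0$. The terms with $r$ Jacobians have nonnegative coefficients whose sum is at most $(2\Gamma)^r/r!$.

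In one such term, the probability that some evaluation point has norm above $B$ is at most $r/B$. On that event we use the bound $n$, and otherwise we use (D.1). Therefore
$$|\langle\mathrm{Cov}(X_K),J\rangle|\le CV\sqrt{\mathsf F\Lambda}\sum_{r\ge1}r\,\frac{(2\Gamma)^r}{r!}\le CV\Gamma e^{2\Gamma}\sqrt{\mathsf F\Lambda}.\tag{D.2}$$

**Step 3: Wasserstein Distance.** Couple $X_K$ optimally with $Y\sim N(0,I+\lambda J)$, and write the distance as $v\sqrt n$. Put $X=X_K-\mathbb EX_K$. Since $Y$ is centered, $\mathbb E\|X-Y\|^2\le v^2n$. Also $\mathbb E\|Y\|^2=n$ and $\mathbb E[Y^\top JY]=\lambda n$. Hence
$$\lambda n-\langle\mathrm{Cov}(X_K),J\rangle=\mathbb E\big[(Y-X)^\top J(Y+X)\big]\le v(2+v)n.$$
If $v\le1$, the right side is at most $3vn$, and (D.2) gives the claim. If $v>1$, the claim is immediate. ∎

### D.2 Proof of Proposition 3.1

Take $X_0=\xi_0$, and $a_i=1$, $\tau_i=0$ for $i\ge1$. We use two kinds of $1$-Lipschitz networks. A diagonal matrix with entries in $[-1,1]$ needs no attention. A rank-one map $uv^\top$ with unit vectors $u,v$ needs one uniform head of size one, which sums the tokens' contributions to $v^\top x$.

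Write $\Sigma=\mathcal L\mathcal L^\top$ with $\mathcal L$ the lower triangular Cholesky factor. Let $\mathcal L_j$ be the block diagonal part of $\mathcal L$ on consecutive blocks of length $2^j$, where the last block may be shorter. The diagonal blocks of $\mathcal L^{-1}$ are the inverses of those of $\mathcal L$. Hence $\|\mathcal L_j\|\le\sqrt{3/2}$ and $\|\mathcal L_j^{-1}\|\le\sqrt2$.

We apply the diagonal matrix $\mathcal L_0$ in one step with $\gamma=1/2$. It remains to apply $\mathcal L_{j+1}\mathcal L_j^{-1}=I+A_j$ for $0\le j<\lceil\log_2n\rceil$. The matrix $A_j$ reads only the first half of each block of length $2^{j+1}$ and writes only to the second half. It satisfies $\|A_j\|\le\sqrt3$.

Let $E$ be the diagonal matrix that multiplies all first halves by $n$ and fixes the second halves. Then
$$I+A_j=E^{-1}(I+A_j/n)E.$$
Each of $E$ and $E^{-1}$ takes $\mathcal O(\log n)$ diagonal steps with $\gamma\le1/2$.

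Let $A_j=\sum_i\varsigma_iu_iv_i^\top$ be a singular value decomposition with $\varsigma_i>0$. Every $u_i$ is supported on second halves and every $v_i$ on first halves. Hence
$$I+A_j/n=\prod_i\big(I+(\varsigma_i/n)\,u_iv_i^\top\big).$$
These rank-one steps have $\gamma=\varsigma_i/n<1$ and add at most $\sqrt3$ to $\Gamma$.

The output is $\mathcal L\xi_0\sim N(0,\Sigma)$, with $V=1$ and $\Gamma\le C\log^2n$. Every intermediate state is the image of $\xi_0$ under a matrix of norm at most $2n$. Thus $\mathbb E\|X_i\|^2\le4n^3\le B$. ∎
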